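# Limits of Pareto-Optimal Policy Iteration for Stochastic Stackelberg Games with Non-Myopic Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto-optimal policy iteration (Kudo and Akimoto, 2024) improves the leader's policy monotonically in two-player general-sum stochastic Stackelberg games. Its authors ask for a necessary and sufficient condition under which its limit is Pareto-optimal. We show that no decidable condition exists, for any fixed rational discount rates in $(0,1)$. We construct games with 15 states and a known equilibrium in which every sequence of updates that pass the algorithm's improvement test follows a computation of a counter machine. This holds in exact arithmetic, for every tie-breaking rule, and for all initial policies outside a set whose probability can be made arbitrarily small. From those initial policies, the algorithm can approach the equilibrium value more slowly than any given computable rate. In one fixed game, some sequences of such updates converge to the equilibrium value, but each one that does solves the halting problem.

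## 1 Introduction

Policy iteration is a classical method for solving a Markov decision process (MDP). It evaluates the current policy and switches to a policy that looks better against the current values. The policy improvement theorem guarantees that the switch is a true improvement, so the candidates themselves never have to be evaluated.

A stochastic Stackelberg game (SSG) adds a second agent. The *leader* commits to a stationary policy, and the *follower* answers with a policy that is optimal for its own reward. An example is a platform that sets prices and bonuses for a user who plans ahead. The leader seeks a stationary Stackelberg equilibrium (SSE) policy, which is optimal at all states at once. If none exists, the natural target is a Pareto-optimal vector of state values.

Kudo and Akimoto (2024) extended the policy improvement theorem to SSGs and built an algorithm on it. Their algorithm always converges, but their guarantee of Pareto-optimality covers only a myopic leader. They ask for a necessary and sufficient condition for Pareto-optimality in general, for a restart strategy, and for a more efficient update rule.

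We study how far these guarantees can be extended. Our lower bounds concern the improvement test itself, so changing the way an update is chosen among those that pass the test does not avoid them.

### 1.1 Main Contributions

Fix rational discount rates $\gamma_A,\gamma_B\in(0,1)$ and a rational $\delta\in(0,1)$. We turn each two-counter machine into a game with 15 states in which improvement steps simulate the machine (Theorem 6). The simulation holds in exact arithmetic, for every tie-breaking rule, and for a set of initial policies that has probability at least $1-\delta$ under uniform initialization. Under these conditions it has three consequences.

First, no algorithm can distinguish games in which policy iteration converges to the equilibrium value from games in which no sequence of improvement steps comes close to it (Theorem 8). Hence the condition sought by Kudo and Akimoto cannot be decidable.

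Second, even when policy iteration converges to the equilibrium value, no computable iteration bound or convergence rate holds for all games (Theorem 9).

Finally, in one fixed game the equilibrium value is the limit of a sequence of improvement steps, but no deterministic or randomized algorithm can generate such a sequence (Theorem 10).

The games themselves are easy. Play ends after two moves, the leader does not affect the transitions, and a known constant policy is an SSE policy. With a weighted-sum objective and ties broken in the leader's favor, each iteration reduces to linear programs in 13 variables. An efficient update rule therefore does not remove the obstruction.

## 2 Preliminaries

### 2.1 Stochastic Stackelberg Game

An SSG has a finite state space $\mathcal S$, finite action spaces $\mathcal A$ and $\mathcal B$, a transition function $p(s'|s,a,b)$, rewards $r_A,r_B$, and discount rates $\gamma_A,\gamma_B\in[0,1)$. Player $A$ is the leader, with policy set $\mathcal W_A=\{f:\mathcal S\to\Delta(\mathcal A)\}$. Rewards and transitions extend linearly to mixed actions.

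Given $f$, the follower faces an MDP. Let $V_B^f$ be its optimal value function. The *payoff* of action $b$ at state $s$ is
$$r_B(s,f(s),b)+\gamma_B\sum_{s'}p(s'|s,f(s),b)\,V_B^f(s').$$
A *tie-breaking rule* assigns to each pair $(s,f)$ an action $R_B^*(s,f)$ of maximum payoff. It may depend on $f$ arbitrarily.

Let $V_A^{f\dagger}$ be the leader's value function under $f$ and this response, and let $V_A^*(s)=\sup_f V_A^{f\dagger}(s)$. A policy $f$ is an *SSE policy* if $V_A^{f\dagger}=V_A^*$. We write $v\succcurlyeq v'$ if $v(s)\ge v'(s)$ for all $s$. When an SSE policy exists, $V_A^*$ is the only Pareto-optimal value function.

### 2.2 Counter Machine

A *machine* $M$ has locations $0,\dots,m-1$, with $m\ge2$, and two counters $c_1,c_2\in\mathbb N$. It starts at location $0$ with both counters zero. An *instruction* is a tuple $\iota=(q,\zeta,q',d,\chi)$, where $q,q'$ are locations, $\zeta\in\{0,+\}^2$, $d\in\{-1,0,1\}^2$, and $\chi\in\{0,1\}$. We require $d_k\ge0$ when $\zeta_k=0$.

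The instruction is *enabled* if the location is $q$ and $\zeta$ records which counters are zero. It moves to $q'$ and adds $d$ to the counters. If $\chi=1$, it emits a *mark*. Every pair $(q,\zeta)$ has at least one instruction, and $M$ is *deterministic* if every pair has exactly one.

A *computation* is a sequence of successively enabled instructions. For a finite computation $\pi$, we write $|\pi|$ for its length, $\#\pi$ for its number of marks, and $\pi^-$ for $\pi$ without its last instruction.

We use three classical facts.

- **(F1)** A Turing machine can be effectively translated into a two-counter machine that simulates each step by a subroutine (Minsky, 1967). Nondeterministic choices and marks carry over.
- **(F2)** Deciding whether a nondeterministic two-counter machine has a computation that visits its initial location infinitely often is $\Sigma^1_1$-hard (Alur and Henzinger, 1994).
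- **(F3)** A noncomputable set is computable from a sequence of fair random bits with probability zero (de Leeuw et al., 1956; Sacks, 1963).

## 3 Problem Setting

For a current policy $f$ and a candidate $f'$, define
$$Q_A^{f\dagger}(s,f')=r_A(s,f'(s),b)+\gamma_A\sum_{s'}p(s'|s,f'(s),b)\,V_A^{f\dagger}(s'),\qquad b=R_B^*(s,f').$$
The candidates that pass the *improvement test* form the set
$$\mathcal W_\succcurlyeq(f)=\{f'\in\mathcal W_A: Q_A^{f\dagger}(\cdot,f')\succcurlyeq V_A^{f\dagger}\}.$$
The policy improvement theorem of Kudo and Akimoto (2024, Theorem 8(a)) states that
$$f'\in\mathcal W_\succcurlyeq(f)\implies V_A^{f'\dagger}\succcurlyeq Q_A^{f\dagger}(\cdot,f')\succcurlyeq V_A^{f\dagger}.\tag{1}$$

**Definition 1 (Improvement sequence).** An *improvement sequence* is a sequence $(f_t)_{t\ge0}$ with $f_{t+1}\in\mathcal W_\succcurlyeq(f_t)$ for all $t$. We write $v_t=V_A^{f_t\dagger}$. By (1), these values increase to a limit $v_\infty$.

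A finite sequence is extended by repeating its last policy. A *scalarization* is a continuous function $\mathcal L:\mathbb R^{\mathcal S}\to\mathbb R$ that is strictly increasing in each coordinate.

**Definition 2 (Run).** An improvement sequence is a *run* if there are a scalarization $\mathcal L$ and an $\epsilon\in[0,1)$ such that, for all $t$,
$$\mathcal L[Q_A^{f_t\dagger}(\cdot,f_{t+1})]-\mathcal L[v_t]\ \ge\ (1-\epsilon)\sup_{f\in\mathcal W_\succcurlyeq(f_t)}\Big(\mathcal L[Q_A^{f_t\dagger}(\cdot,f)]-\mathcal L[v_t]\Big).\tag{2}$$

Runs are the executions of Pareto-optimal policy iteration with no cap on the number of iterations. They always exist for $\epsilon>0$. Kudo and Akimoto (2024, Theorem 11(c)) show that the limit of a run satisfies
$$\min_s\big(V_A^{f\dagger}(s)-v_\infty(s)\big)\le\gamma_A\max_s\big(V_A^{f\dagger}(s)-v_\infty(s)\big)\quad\text{for all }f.\tag{3}$$

**Game with a trap.** A small example shows that runs can miss an SSE policy. Let $\gamma_A,\gamma_B>0$ and $0<\xi<1/2$. State $s_2$ is absorbing. There, player $i$ receives $1-\gamma_i$ if the leader plays $a_1$ and $0$ otherwise, so both values equal $x=f(a_1|s_2)$. At $s_1$, the follower either moves to $s_2$ with zero rewards or stays. Staying pays $2(1-\gamma_A)\gamma_A\xi$ to the leader and $(1-\gamma_B)\gamma_B\xi$ to the follower. If ties favor staying, the follower stays exactly when $x\le\xi$.

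The policy $x=1$ is an SSE policy, with values $(\gamma_A,1)$. However, from $x\le\xi$, a candidate that makes the follower move has Q-value $\gamma_Ax<2\gamma_A\xi$ at $s_1$ and fails the test. Runs from such a policy converge to $(2\gamma_A\xi,\xi)$. Letting $\xi\to0$ shows that the factor $\gamma_A$ in (3) cannot be reduced.

Our questions are whether such traps can be recognized, and what can be guaranteed in their absence.

## 4 Related Work

To our knowledge, the analysis of Kudo and Akimoto (2024) is the strongest available for their algorithm. Bucarey et al. (2022) studied a value iteration operator for SSGs, which yields an equilibrium when the follower is myopic or does not affect the transitions. Jeong and Lee (2026) gave a finite-time analysis of Stackelberg Q-value iteration. Neither method uses the improvement test.

Letchford et al. (2012) proved hardness results for optimal commitment in stochastic games. Dibangoye et al. (2025) proved NP-hardness for deterministic memoryless policies and showed that a natural local update can stop at a suboptimal policy. In contrast to these hardness results, the equilibria of our games are explicit.

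At a fixed discount rate, Howard's policy iteration is strongly polynomial for MDPs (Ye, 2011) and for turn-based zero-sum games (Hansen et al., 2013). Without discounting it can take exponential time (Fearnley, 2010). The closest precedent for our work is Fearnley and Savani (2015), who showed that predicting policy iteration with Dantzig's rule is PSPACE-complete. We borrow their device of two copies of the memory that take turns. Their result concerns one switching rule and one initial policy in a finite policy space. The idea of controlling all improving paths at once comes from the tight reductions of Schäffer and Yannakakis (1991).

Andrade et al. (2022) showed that continuous-time replicator dynamics in matrix games are Turing complete. Encoding machine configurations by scaled real numbers is standard for piecewise affine systems (Koiran et al., 1994). Our task is to make the improvement test enforce such a simulation, although the values only increase and both the updates and the ties may be chosen adversarially.

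## 5 Analysis on the Improvement Test

The only property of runs that we need is that they cannot ignore a fixed gain forever. The argument follows the proof of (3).

**Lemma 3.** Along every run, $\sup_{f\in\mathcal W_\succcurlyeq(f_t)}\|Q_A^{f_t\dagger}(\cdot,f)-v_t\|_\infty\to0$.

This lemma identifies cases that a lower bound must avoid. They correspond to the conditions of Kudo and Akimoto (2024) and Bucarey et al. (2022).

**Proposition 4.** Suppose that an SSE policy exists. Every run converges to $V_A^*$ in each of the following cases:

- (i) $\gamma_A=0$;
- (ii) ties at $s$ are broken as a function of $(s,f(s))$, and either $\gamma_B=0$ or the transitions do not depend on the follower's action.

Both proofs are in Appendix A. Thus, with state-wise tie-breaking, our assumption that both discount rates are positive is necessary. So is the follower's influence on the transitions.

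To see what changes outside these cases, let $D=V_A^{f'\dagger}-V_A^{f\dagger}$, and let $P'$ be the transition matrix under $f'$ and its best response. The test is equivalent to $D\succcurlyeq\gamma_AP'D$. A state whose value can rise only a little therefore limits the gains of its successors, and the follower's response determines which successors are affected. We use this effect to hold one block of states almost fixed while another block is rewritten.

## 6 Lower Bounds for Pareto-Optimal Policy Iteration

Throughout this section, $\gamma_A,\gamma_B,\delta\in(0,1)$ are fixed rational numbers.

### 6.1 Construction

Given a machine $M$, we define a game $G(M)$. Its states are a *control state* $s_{\rm c}$, a *prize state* $s_{\rm p}$, an absorbing *sink* with zero rewards, and twelve *registers* $s_{h,i}$. Here $h\in\{1,2\}$ is the *block* and $i\in\{0,\dots,5\}$ is the *coordinate*.

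The set $J$ of *modes* consists of idle, start, top, and a *step mode* $(\iota,h)$ for each instruction $\iota$ and block $h$. The leader's action space is $\mathcal A=J\times\{0,1\}$. A policy matters only through the following numbers:

- $y_s$, the probability of bit $1$ at register $s$, called the *content* of $s$;
- $x$, the probability of bit $1$ at $s_{\rm c}$;
- $\mu_j$, the probability of naming mode $j$ at $s_{\rm c}$.

We set
$$\beta=2^{-m},\qquad \eta=\beta^2/32,\qquad \kappa=1/20,\qquad \theta=\delta/(30|\mathcal A|).$$

**Encoding.** Let $\pi$ be a computation of length $n$ that ends at location $q$ with counters $c_1,c_2$. Its ideal encoding, with coordinates $0,\dots,5$, is
$$C(\pi)=\theta\,\big(\beta^n,\ \beta^n2^{-c_1},\ \beta^n2^{-c_2},\ \beta^n2^{-q},\ 2^{-\#\pi},\ (\beta^2/2)^n\big).$$
The last coordinate will serve as an error tolerance. Executing $\iota=(q,\zeta,q',d,\chi)$ multiplies this vector coordinatewise by
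$$\lambda=\big(\beta,\ \beta2^{-d_1},\ \beta2^{-d_2},\ \beta2^{q-q'},\ 2^{-\chi},\ \beta^2/2\big).$$
Note that $\beta^2\le\lambda_i\le1$ for $i\le4$, and that $\lambda_i\le1/2$ for $i\ne4$.

**Modes.** Each mode $j$ has a set $W_j$ of *watched* registers, an affine function $u_j(x)$, and a list of conditions. Its *debt* is
$$\sigma=\sum_{s\in W_j}y_s-u_j(x).$$

| Mode $j$ | $W_j$ | $u_j(x)$ | Conditions |
|---|---|---|---|
| idle | $\emptyset$ | $-\theta/8$ | $y_s>2\theta$ for every register $s$ |
| start | $\emptyset$ | $-\theta/16$ | $15\theta/16<y_s<\theta$ for every register $s$ |
| top | block 1 | $0$ | none |
| $(\iota,h)$ | block $h$ | $x$ | (S1)–(S4) |

In mode $(\iota,h)$, block $h$ is the *source*, with contents $S$, and the other block is the *target*, with contents $T$. The conditions are as follows.

- **(S1)** $S_0<\theta$.
- **(S2)** $0.7S_0<2^qS_3<1.4S_0$. For $k=1,2$, $S_k>0.7S_0$ if $\zeta_k=0$, and $S_k<0.7S_0$ if $\zeta_k=+$.
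- **(S3)** $\lambda_iS_i-\eta S_5<T_i<\lambda_iS_i$ for $i=0,\dots,5$.
- **(S4)** $\eta S_5/2<\sigma<\eta S_5$.

Conditions hold *weakly* if their non-strict versions hold. Each inequality is affine in $(y,x)$. We write it as
$$g(y,x)=g_0+g_xx+\sum_sg_sy_s>0,$$
scaled so that the absolute values of the coefficients sum to $\kappa$.

**Rewards and transitions.** The follower has an action $b_j$ for each mode $j$, and an *objection* $b_{j,g}$ for each inequality $g$ of that mode. Let the leader play $(j',e)$. Any transition probability not specified below goes to the sink.

- At a register, the leader receives $-e$ and the follower receives $-e/\gamma_B$.
- At $s_{\rm p}$, the action $b_{\rm idle}$ *declines*: the leader receives $0$ and the follower receives $-5\theta/8$. Every other action *accepts*: the leader receives $1$, the follower receives $0$, and play moves to $s_{1,4}$.
- At $s_{\rm c}$, the following table applies, where $w_{\rm idle}=3/\theta$ and $w_j=3$ for all other modes.

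| Action | Leader's reward | Follower's reward | Probability of moving to register $s$ |
|---|---|---|---|
| $b_j$ | $\gamma_A\kappa\,u_j(e)$ | $w_j\mathbf 1[j'=j]$ | $\kappa+\kappa\mathbf 1[s\in W_j]$ |
| $b_{j,g}$ | $-1$ | $w_j\mathbf 1[j'=j]-g_0-g_xe$ | $\kappa+\kappa\mathbf 1[s\in W_j]+g_s$ |

These probabilities are nonnegative and sum to at most $19\kappa<1$. The game has rational data and is computable from $M$ in polynomial time. The leader's rewards lie in $[-1,1]$.

**Initial policies.** Let $a_0=({\rm idle},1)$ and
$$\mathcal W_0=\{f\in\mathcal W_A: f(a_0|s)>2\theta\text{ for all }s\}.$$
This set contains the uniform policy. If $f(s)$ is uniform on $\Delta(\mathcal A)$, then $f(a_0|s)\le2\theta$ has probability $1-(1-2\theta)^{|\mathcal A|-1}\le2\theta|\mathcal A|$. By a union bound over the 15 states, a uniformly drawn policy lies in $\mathcal W_0$ with probability at least $1-\delta$.

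### 6.2 Simulation Theorem

A policy $f$ is *in mode $j$* if $R_B^*(s_{\rm c},f)=b_j$. Its debt is then the debt of that mode. Primed quantities refer to $f'$. The next lemma, proved in Appendix B, describes the game.

**Lemma 5.** The following hold in $G(M)$ for every tie-breaking rule.

- (a) If $f$ is in mode $j$, the conditions of $j$ hold weakly. If they hold strictly and $\mu_j=1$, then $f$ is in mode $j$. Every policy in $\mathcal W_0$ is in mode idle.
- (b) The constant policy $({\rm top},0)$ is an SSE policy. We have $V_A^*(s_{\rm p})=1$, and $V_A^*=0$ at all other states.
- (c) Let $f$ be in some mode. If $f'\in\mathcal W_\succcurlyeq(f)$, then $f'$ is in some mode $j'$, $y'\le y$, and
$$\sum_{s\in W_{j'}}(y_s-y'_s)\le\sigma-\sigma'.\tag{4}$$
Conversely, if $f'$ is in mode $j'$, satisfies (4), and has $y'_s<y_s$ for every register, then $f'\in\mathcal W_\succcurlyeq(f)$.

Inequality (4) is the core of the construction. Any change to the source block must be paid for by an equal reduction of the debt, and (S4) keeps the debt very small. Hence even infinitely many updates cannot corrupt the stored configuration. The target block is not constrained by (4), but (S3) forces it to hold the next configuration. The two blocks then exchange roles.

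A *trace* is a sequence $(\pi_t)$ of finite computations that starts with the empty one, in which each step keeps the computation, appends an instruction, or replaces its last instruction. Thus $|\pi_t|\le t$. If $|\pi_t|\to\infty$, the computations $\pi_t^-$ are prefixes of a unique infinite computation $\pi_\infty$.

**Theorem 6 (Simulation).** Fix a machine $M$, a tie-breaking rule, and $f_0\in\mathcal W_0$. Each improvement sequence from $f_0$ in $G(M)$ can be assigned a trace so that the following hold.

- (a) For all $t$, $\|V_A^*-v_t\|_\infty\ge\frac34\theta\,2^{-\#\pi_t}$. If $\#\pi_t=0$, then $v_t(s_{\rm p})=0$.
- (b) $v_\infty=V_A^*$ if and only if $|\pi_t|\to\infty$ and $\pi_\infty$ has infinitely many marks.
- (c) If the sequence is a run, then $|\pi_t|\to\infty$.
- (d) Every infinite computation of $M$ equals $\pi_\infty$ for some improvement sequence from $f_0$.
- (e) If $|\pi_t|\to\infty$, the locations visited by $\pi_\infty$ are computable from an oracle that approximates the policies $f_t$ to any requested precision.

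The proof is in Appendix C.

### 6.3 Consequences for Policy Iteration

We consider two extreme kinds of game.

**Definition 7.** The game $G(M)$ is *benign* if, for every tie-breaking rule, every run from $\mathcal W_0$ converges to $V_A^*$. It is *trapping* if, for every tie-breaking rule, every improvement sequence from $\mathcal W_0$ has $v_t(s_{\rm p})=0$ for all $t$.

In a trapping game, the loss at $s_{\rm p}$ is $1$, which is the largest reward the leader can receive.

**Theorem 8 (No decidable condition).**

- (a) No algorithm accepts all benign games $G(M)$ and rejects all trapping ones.
- (b) For every tie-breaking rule, it is $\Sigma^1_1$-hard to decide whether some improvement sequence from the uniform policy converges to $V_A^*$ in $G(M)$.

By (a), every decidable sufficient condition for a Pareto-optimal limit misses some benign game, and every decidable necessary condition admits some trapping game. By (b), no formula of first-order arithmetic characterizes the games in which improvement steps can converge to the Pareto front.

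A *computable rate* is a computable nonincreasing function $\omega:\mathbb N\to\mathbb Q_{>0}$ that tends to zero. The next two theorems hold for every tie-breaking rule.

**Theorem 9 (No computable bound).**

- (a) For every computable $\phi:\mathbb N\to\mathbb N$, there is a benign game, of encoding length $\ell$, in which every improvement sequence from $\mathcal W_0$ has $v_t(s_{\rm p})=0$ for all $t\le\phi(\ell)$.
- (b) For every computable rate $\omega$, there is a benign game in which every improvement sequence from $\mathcal W_0$ has $\|V_A^*-v_t\|_\infty/\omega(t)\to\infty$.

Part (b) excludes a general error bound $O(\omega(t))$ even if the constant may depend on the game.

**Theorem 10 (No computable selection rule).** There is a single game $G(M)$ such that the following hold for every $f_0\in\mathcal W_0$.

- (a) Some improvement sequence from $f_0$ converges to $V_A^*$.
- (b) The halting problem is computable from every such sequence. Hence no randomized algorithm generates one with positive probability.
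- (c) Every improvement sequence from $f_0$ has $\|V_A^*-v_t\|_\infty/\omega(t)\to\infty$ for every computable rate $\omega$.

The proofs are in Appendix D.

The space-splitting variant of Kudo and Akimoto produces improvement sequences, so these bounds apply to it. Their backtracking variant visits only endpoints of finite improvement sequences. It therefore cannot escape a trapping game or beat the bounds of Theorem 9 while its initial policies lie in $\mathcal W_0$. With $k$ uniform initializations, this has probability at least $1-k\delta$. Appendix E treats exact updates and multi-step lookahead.

## 7 Limitation and Future Work

For two non-myopic players, we showed that the convergence theorem of Kudo and Akimoto cannot be supplemented by a decidable characterization of Pareto-optimal limits or by a general computable rate. The cause is the improvement test, which compares a candidate with the current values instead of evaluating it.

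Several limitations remain. First, the simulation needs exact arithmetic and specially chosen rewards, and we make no claim about generic games. Second, the results do not cover methods that evaluate candidates exactly, or restart schemes that leave $\mathcal W_0$. Finally, we have not minimized the number of states. Two states suffice for a trap, and it would be interesting to know how many are needed for undecidability.

## Appendix A. Proofs of Lemma 3 and Proposition 4

**Proof of Lemma 3.** Suppose the claim fails. Then there are $c>0$, a state $s$, and infinitely many $t$ for which some $f\in\mathcal W_\succcurlyeq(f_t)$ has $Q_A^{f_t\dagger}(\cdot,f)\succcurlyeq v_t+c\mathbf 1_s$. For these $t$, (1) and (2) give
$$\mathcal L[v_{t+1}]-\mathcal L[v_t]\ge(1-\epsilon)\big(\mathcal L[v_t+c\mathbf 1_s]-\mathcal L[v_t]\big).$$
The left side tends to zero. The right side tends to $(1-\epsilon)(\mathcal L[v_\infty+c\mathbf 1_s]-\mathcal L[v_\infty])>0$, a contradiction. ∎

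**Proof of Proposition 4.** Let $f^*$ be an SSE policy. In case (i), $Q_A^{f_t\dagger}(\cdot,f^*)=V_A^*\succcurlyeq v_t$, so Lemma 3 gives the claim.

In case (ii), $R_B^*(s,f)$ depends only on $(s,f(s))$. Choose $s$ maximizing $V_A^*-v_t$, and let $f$ agree with $f^*$ at $s$ and with $f_t$ elsewhere. Then $Q_A^{f_t\dagger}(\cdot,f)$ equals $v_t$ outside $s$, and
$$Q_A^{f_t\dagger}(s,f)\ge V_A^*(s)-\gamma_A\|V_A^*-v_t\|_\infty=v_t(s)+(1-\gamma_A)\|V_A^*-v_t\|_\infty.$$
Thus $f\in\mathcal W_\succcurlyeq(f_t)$, and Lemma 3 applies again. ∎

## Appendix B. Proof of Lemma 5

At register $s$, the leader's value is $-y_s$ and the follower's is $-y_s/\gamma_B$. Moving to $s$ therefore contributes $-y_s$ to the follower's payoff. Write $z$ for the content of $s_{1,4}$. At $s_{\rm p}$, the follower accepts if $z<5\theta/8$ and declines if $z>5\theta/8$. The leader's value there is $1-\gamma_Az>0$ after acceptance and $0$ otherwise.

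**Proof of (a).** At $s_{\rm c}$, the payoff of $b_j$ is
$$w_j\mu_j-\kappa\sum_sy_s-\kappa\sum_{s\in W_j}y_s.$$
The payoff of $b_{j,g}$ is this number minus $g(y,x)$. Hence $b_j$ can be optimal only if all conditions of $j$ hold weakly. It is strictly better than its own objections if they hold strictly.

The payoffs of $b_j$ and its objections are within $19\kappa<1$ of $w_j\mu_j$. If $\mu_j=1$, they exceed $2$, while all other payoffs are below $1$. This proves the second claim.

If $f\in\mathcal W_0$, the idle conditions hold strictly and $\mu_{\rm idle}>2\theta$. The payoff of $b_{\rm idle}$ then exceeds $5$, while the payoffs belonging to other modes are below $4$.

**Proof of (b).** If $f$ is in a mode, then
$$V_A^{f\dagger}(s_{\rm c})=-\gamma_A\kappa\Big(\sigma+\sum_sy_s\Big).\tag{5}$$
In every mode $0\le\sigma\le6$, where for step modes we use (S4). So this value lies in $(-1,0]$. If the follower objects, the value is at most $-1$. Thus every policy has value at most $1$ at $s_{\rm p}$ and at most $0$ elsewhere. The constant policy $({\rm top},0)$ is in mode top by (a) and has $y=0$, so it attains all these bounds.

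**Proof of (c).** We check the test state by state. It is trivial at the sink, and at a register it reads $y'_s\le y_s$.

At $s_{\rm c}$, an objection to $f'$ gives a Q-value of at most $-1$, which fails the test. If $f'$ is in mode $j'$, then
$$Q_A^{f\dagger}(s_{\rm c},f')=-\gamma_A\kappa\Big(\sigma'+\sum_{s\in W_{j'}}(y_s-y'_s)+\sum_sy_s\Big).$$
Comparing with (5), the test at $s_{\rm c}$ is exactly (4).

At $s_{\rm p}$, the test fails only if the follower accepts under $f$ and declines under $f'$. This requires $z\le5\theta/8\le z'$, which is impossible when $z'<z$. ∎

## Appendix C. Proof of Theorem 6

### C.1 Approximate encodings

Let $\alpha_n=\frac34+2^{-n-3}$. For $X\in\mathbb R^6$ and $\sigma\ge0$, we say that $(X,\sigma)$ *encodes* $\pi$ if
$$X\le C(\pi),\qquad X_5>\sigma,\qquad X_i-\sigma\ge\alpha_{|\pi|}\,C_i(\pi)\quad(i\le4).$$
In particular, every coordinate of $X$ exceeds $\sigma$, and $\frac34C_i(\pi)\le X_i\le C_i(\pi)$ for $i\le4$.

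**Lemma 11.**

- (a) Suppose that $(X,\sigma)$ encodes $\pi$, $S\le X$, $\sigma'\ge0$, and $\sum_i(X_i-S_i)\le\sigma-\sigma'$. Then $(S,\sigma')$ encodes $\pi$.
- (b) Suppose that $(S,\sigma)$ encodes $\pi$. If $\iota$ is enabled after $\pi$, then (S2) holds. If (S2) holds weakly, then $\iota$ is enabled after $\pi$.
- (c) Suppose that $(S,\sigma)$ encodes $\pi$, $\iota$ is enabled after $\pi$, and (S3) and (S4) hold weakly. Then $(T,\sigma)$ encodes $\pi\iota$.

*Proof.* (a) For every $i$, we have $S_i\le X_i$ and $S_i-\sigma'\ge X_i-\sigma$.

(b) Let $\pi$ end at location $\bar q$ with counters $c_1,c_2$. The ratios $2^{\bar q}S_3/S_0$ and $2^{c_k}S_k/S_0$ lie in $[3/4,4/3]$. Hence $S_k/S_0\ge3/4$ if $c_k=0$, and $S_k/S_0\le2/3$ otherwise. Likewise, $2^qS_3/S_0$ lies in $[3/4,4/3]$ if $q=\bar q$, and is at most $2/3$ or at least $3/2$ otherwise. The thresholds $0.7$ and $1.4$ separate these cases strictly.

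(c) Let $n=|\pi|$. By (S3), $T\le C(\pi\iota)$. By (S3) and (S4),
$$T_i-\sigma\ge\lambda_iS_i-2\eta S_5.$$
For $i=5$, the right side is $(\beta^2/2-\beta^2/16)S_5>0$. For $i\le4$, each instruction multiplies coordinate $i$ by at least $\beta^2$, so $C_5(\pi)\le2^{-n}C_i(\pi)$. Therefore
$$2\eta S_5\le2^{-n-4}\beta^2C_i(\pi)\le2^{-n-4}C_i(\pi\iota).$$
Since $\lambda_iS_i\ge\alpha_nC_i(\pi\iota)$ and $\alpha_n-2^{-n-4}=\alpha_{n+1}$, the claim follows. ∎

A policy *represents* the empty computation if it is in mode start. Both of its blocks, paired with its debt $\theta/16$, then encode the empty computation.

A policy *represents* a computation $\pi\iota$ if it is in a mode $(\iota,h)$ and $(S,\sigma)$ encodes $\pi$. By Lemma 11(c), its target then encodes $\pi\iota$. By (S4), its debt satisfies $0<\sigma\le\eta\theta<\theta/16$.

### C.2 Every improvement follows the machine

**Lemma 12.** Let $f'\in\mathcal W_\succcurlyeq(f)$.

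- (a) If $f$ is in mode idle, then $f'$ is in mode idle or start.
- (b) If $f$ represents $\pi$, then either both policies are in mode start, or $f'$ is in a step mode $(\iota,h)$. In the latter case, $f'$ represents $\pi^-\iota$ if $f$ is in a step mode with source $h$, and it represents $\pi\iota$ otherwise.

*Proof.* By Lemma 5(c), $f'$ is in a mode, $y'\le y$, and (4) holds. In particular, $\sigma'\le\sigma$.

In both cases, every register content of $f$ exceeds $\sigma$. If $f'$ were in mode top, (4) would say that the contents of block 1 under $f$ sum to at most $\sigma$. So $f'$ is not in mode top.

(a) If $f'$ were in a step mode, (4) would give $S'_0\ge2\theta-\theta/8>\theta$. This contradicts the weak form of (S1).

(b) Since $\sigma'\le\sigma\le\theta/16$, the policy $f'$ is not in mode idle, and it is in mode start only if $f$ is. Otherwise $f'$ is in a step mode $(\iota,h)$. Under $f$, block $h$ encodes $\pi^-$ if it is the source, and $\pi$ otherwise. By (4) and Lemma 11(a), it encodes the same computation under $f'$. By Lemma 11(b), $\iota$ is enabled after that computation. ∎

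### C.3 Every machine step is available

**Lemma 13.**

- (a) If $f$ is in mode idle, some $f'\in\mathcal W_\succcurlyeq(f)$ is in mode start and lowers every content by at least $\theta$.
- (b) Suppose that $f$ represents $\pi$ and $\iota$ is enabled after $\pi$. Then some $f'\in\mathcal W_\succcurlyeq(f)$ represents $\pi\iota$ and lowers some content by at least $\theta\beta^{|\pi|}/2$.

*Proof.* (a) Take $\mu'_{\rm start}=1$, set all contents to $31\theta/32$, and apply Lemma 5(a) and (c).

(b) Let $n=|\pi|$. If $n\ge1$, let $h$ be the target block of $f$. If $n=0$, let $h$ be a block whose coordinate 4 is smallest. Let $X$ be the contents of block $h$ under $f$, and let $Y$ be those of the other block. Define $f'$ by $\mu'_{(\iota,h)}=1$ and
$$S=(1-\sigma/2)X,\qquad T_i=\lambda_iS_i-\tfrac12\eta S_5,\qquad x'=\sum_iS_i-\sigma',\quad\text{where }\sigma'=\tfrac34\eta S_5.$$

We first check that $\sigma'\le\sigma/2$. If $n=0$, then $\sigma'\le\eta\theta\le\theta/32$. If $n\ge1$, conditions (S3) and (S4) for $f$ give $\sigma'\le\eta X_5\le\eta Y_5/32\le\sigma/16$.

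Since $\sum_iX_i\le6\theta<1$, we obtain
$$\sum_i(X_i-S_i)\le\sigma/2\le\sigma-\sigma',$$
which is (4). By Lemma 11(a), $(S,\sigma')$ encodes $\pi$. Condition (S1) holds because $S_0<X_0\le\theta$, and (S2) holds by Lemma 11(b). Conditions (S3) and (S4) hold because $S_5>0$. By Lemma 11(c), $(T,\sigma')$ encodes $\pi\iota$.

It follows that $x'$ and all new contents lie in $[0,1]$, so $f'$ is a policy. By Lemma 5(a), it is in mode $(\iota,h)$, and so it represents $\pi\iota$.

Every content strictly decreases. Clearly $S<X$. If $n\ge1$, then $T<S<X\le Y$ coordinatewise. If $n=0$, then $T_4<X_4\le Y_4$, and $T_i<\theta/2<Y_i$ for $i\ne4$. Lemma 5(c) now gives $f'\in\mathcal W_\succcurlyeq(f)$.

Finally, $Y_0-T_0\ge\frac34\theta\beta^n-\theta\beta^{n+1}\ge\theta\beta^n/2$. ∎

### C.4 Completion of the proof

The policy $f_0$ is in mode idle. Let $\pi_t$ be empty while $f_t$ is in mode idle or start, and afterwards define $\pi_{t+1}$ by Lemma 12(b). This gives a trace, and every $f_t$ is either in mode idle or represents $\pi_t$.

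**Proof of (a).** Coordinate 4 of each block is at least $\frac34\theta\,2^{-\#\pi_t}$. The first claim follows because $V_A^*-v_t$ equals the content at each register. If $\#\pi_t=0$, the content of $s_{1,4}$ exceeds $5\theta/8$, so the follower declines.

**Proof of (b).** The stated condition is equivalent to $\#\pi_t\to\infty$, and it is necessary by (a). If it holds, both blocks are eventually bounded by $C(\pi_t^-)$, which tends to zero. The debt also tends to zero, and the follower eventually accepts. By (5) and Lemma 5(b), $v_t\to V_A^*$.

**Proof of (c).** The lengths $|\pi_t|$ are nondecreasing. If they were bounded by $n$, Lemma 13 would provide at every time an improving candidate whose Q-value gains at least $\theta\beta^n/2$ at some register. This contradicts Lemma 3.

**Proof of (d).** Apply Lemma 13(a) once, and then apply Lemma 13(b) along the given computation.

**Proof of (e).** Consider the smaller of the two contents with coordinate 0. It is at least $2\theta$ in mode idle, and otherwise it lies in $[\frac34\theta\beta^{|\pi_t|},\theta\beta^{|\pi_t|}]$. These ranges are separated, so $|\pi_t|$ is computable from approximations of $f_t$.

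Given $n$, search for $t$ with $|\pi_t|=n+1$. The source of $f_t$ is the block with the larger coordinate 0, and it encodes the length-$n$ prefix of $\pi_\infty$. Its ratio $S_3/S_0$ determines the location, as in Lemma 11(b). ∎

## Appendix D. Proofs of Theorems 8, 9, and 10

Let $M$ be deterministic. By Theorem 6, $G(M)$ is benign if $M$ emits infinitely many marks, and it is trapping if $M$ emits none. We describe machines by programs, using (F1).

**Proof of Theorem 8.** (a) Given a Turing machine $Z$, let $M_Z$ simulate $Z$ without marks, and emit marks forever if $Z$ halts. Then $G(M_Z)$ is benign if $Z$ halts and trapping otherwise. A separating algorithm would decide the halting problem.

(b) By Theorem 6(b) and (d), such a sequence exists exactly when $M$ has a computation with infinitely many marks. Mark precisely the instructions that leave the initial location, add an unmarked absorbing location for computations that halt, and apply (F2). ∎

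**Proof of Theorem 9.** (a) Let $\ell_Z$ be the encoding length of $G(M_Z)$. If $M_Z$ emitted its first mark within $\phi(\ell_Z)$ steps for every halting $Z$, the halting problem would be decidable. So for some halting $Z$ the first mark comes later. The game $G(M_Z)$ is benign, and the claim follows from $|\pi_t|\le t$ and Theorem 6(a).

(b) For $k=1,2,\dots$, let $M$ compute $t_k=\min\{t:\omega(t)\le4^{-k}\}$, wait $t_k$ steps, and emit one mark. The game is benign. If $\#\pi_t=k\ge1$, then $t\ge t_k$, so $\omega(t)\le4^{-k}$. Hence $2^{-\#\pi_t}\ge\sqrt{\omega(t)}$ whenever $\omega(t)\le1$. Theorem 6(a) gives
$$\|V_A^*-v_t\|_\infty/\omega(t)\ge\tfrac34\theta/\sqrt{\omega(t)}\to\infty.\qquad∎$$

**Proof of Theorem 10.** We use the standard device of guessing bounds on halting times. Let $\langle k,n\rangle$ be the Cantor pairing function, and let $H_{\langle k,n\rangle}\in\mathbb N\cup\{\infty\}$ be the running time of program $k$ on input $n$.

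The machine works in rounds $i=0,1,2,\dots$. In round $i$, it chooses a number $N_i$ by a nondeterministic counting loop whose two branches lead to different locations. It then checks that no $i'\le i$ satisfies $N_{i'}<H_{i'}\le i$. If the check succeeds, it emits one mark and starts the next round. Otherwise it loops forever without marks.

A computation has infinitely many marks exactly when it chooses all the numbers $N_i$ and
$$N_i\ge H_i\quad\text{whenever }H_i<\infty.\tag{6}$$

(a) Numbers satisfying (6) exist. Apply Theorem 6(d) and (b).

(b) If $v_\infty=V_A^*$, then $\pi_\infty$ satisfies (6). By Theorem 6(e), the numbers $N_i$ are computable from the sequence. We can then decide whether $H_i<\infty$ by simulating $N_i$ steps. The claim for randomized algorithms follows from (F3).

(c) The claim is immediate if $v_\infty\ne V_A^*$, so assume that (6) holds. Given $\omega$, let
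$$t_n=\min\{t:\omega(t)\le2^{-2^{n+1}}\}.$$
Choose a program $k$ that, on every input $n$, halts after at least $t_n$ steps. For large $t$, define $n$ by $2^{-2^{n+1}}<\omega(t)\le2^{-2^n}$. Then $n\to\infty$ with $t$, and $t<t_n\le N_{\langle k,n\rangle}$.

Round $i$ takes at least $N_i$ steps, so the prefix $\pi_t^-$ has not completed round $\langle k,n\rangle$. Hence $\#\pi_t\le\langle k,n\rangle+1=O(n^2)$. Theorem 6(a) gives
$$\|V_A^*-v_t\|_\infty/\omega(t)\ge\tfrac34\theta\,2^{\,2^n-O(n^2)}\to\infty.\qquad∎$$

## Appendix E. Exact Updates and Lookahead

**Exact updates.** Let $\mathcal L$ be a weighted sum, let ties favor the leader, and let $f$ be in some mode. Fix a mode $j'$ and a response at $s_{\rm p}$. The weak conditions for these responses, the improvement test, and the objective are all affine in the 13 variables $(y',x')$. This gives $2|J|$ linear programs over compact sets.

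Every policy in $\mathcal W_\succcurlyeq(f)$ is feasible for one of these programs. Conversely, take a feasible point and set $\mu'_{j'}=1$. The follower then chooses $b_{j'}$, because the leader prefers it to any tied objection. A tie at $s_{\rm p}$ leads to acceptance, which can only raise the Q-value. Thus the best solution of these programs attains the supremum in (2). In particular, runs with $\epsilon=0$ exist from every policy in $\mathcal W_0$ in this setting.

**Lookahead.** One could replace $Q_A^{f\dagger}(\cdot,f')$ by $k$ applications to $V_A^{f\dagger}$ of the Bellman operator of $f'$ and its best response, as in multi-step policy iteration (Efroni et al., 2018). For fixed $k$, put a deterministic chain of $k-1$ zero-reward states before each register, and replace $\gamma_A,\gamma_B$ by $\gamma_A^k,\gamma_B^k$ in the rewards.

At a chain state, the $k$-step test reads $y'_s\le y_s$. At $s_{\rm c}$ and $s_{\rm p}$, it reaches the registers with their old values, exactly as before. Implication (1) still holds by monotonicity of the Bellman operator. Hence Lemmas 3 and 5 are unchanged, and Theorems 6, 8, 9, and 10 hold for the $k$-step test with $12k+3$ states.
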